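# The Exact Rate of the Heavy-Ball Method on Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can the Heavy-Ball method, with all parameters fixed in advance, solve logistic regression, Huber regression and similar linear-model problems? We determine the answer up to a constant factor. For deterministic schedules with nonnegative step sizes and momenta in $[0,1]$, the optimal worst-case last-iterate error after $T$ updates is
$$\Theta(T^{-4/3}).$$
The lower bound covers every horizon-dependent schedule and improves the golden-ratio bound $\Omega(T^{-1.618\ldots}/\log T)$ of Ma and Zhang. On the same class, predetermined gradient descent has error $\Omega(T^{-1.28})$, so momentum gains a polynomial factor over every nonnegative step-size schedule. We also give a random schedule, whose momenta may exceed one, with expected error $\widetilde O(T^{-8/5})$. The previous randomized guarantee was $O(T^{-3/2})$.

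## 1 Introduction

Polyak's Heavy-Ball method (Polyak, 1964) matches Nesterov's $O(T^{-2})$ rate (Nesterov, 1983) on convex quadratics, but not on all smooth convex functions. Ma and Zhang (2026) showed that every predetermined schedule has worst-case error $\Omega(T^{-(1+\sqrt5)/2}/\log T)$. Their upper benchmark is the Silver rate $O(T^{-1.2715\ldots})$, which uses no momentum (Altschuler and Parrilo, 2025). They ask whether momentum can beat this rate, and whether their lower bound can be raised.

Their hard instance is a sum of scalar losses of linear predictions, each with unimodal curvature. Logistic, Huber, squared-hinge and least-squares objectives have the same form. We study both questions on this class of *generalized linear objectives*.

Both answers are positive, and the two bounds meet at the exponent $4/3$. No assumption on the dimension, the number of samples or a third derivative is needed.

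| Schedule | Previous bounds on this class | This paper |
|---|---|---|
| Gradient descent | $\Omega(T^{-1.449\ldots})$, $O(T^{-1.271\ldots})$ | $\Omega(T^{-1.28})$ |
| Deterministic Heavy Ball | $\widetilde\Omega(T^{-1.618\ldots})$, $O(T^{-1.271\ldots})$ | $\Theta(T^{-4/3})$ |
| Randomized Heavy Ball | $O(T^{-3/2})$ | $\widetilde O(T^{-8/5})$ |

The lower bound is the harder half, because a schedule can mix long runs of high momentum with Silver-like long steps at all scales. We show that a run of high momentum can be made to amplify motion through nearly elastic collisions. We also show that an isolated long step can be exploited almost without loss, using scalar losses only.

### 1.1 Related work

**The Heavy-Ball method and acceleration.** Ghadimi et al. (2015) prove $O(T^{-1})$ guarantees. Constant parameters can cycle (Lessard et al., 2016) and do not accelerate on smooth strongly convex functions (Goujaud et al., 2025). Orvieto (2026) obtains acceleration under strong convexity and a Lipschitz Hessian, with parameters that depend on the Hessian constant and the initial error. Our upper bounds start from the same Verlet energy identity (see also Hairer et al., 2006), but allow discontinuous Hessians. He and Zhang (2026) obtain $O(T^{-3/2})$ on all smooth convex functions with random schedules. Their momenta, like our random ones, may exceed one.

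**Predetermined gradient descent.** Following Ma and Chen (2026), the Silver exponent was shown to be optimal on smooth convex functions by Ye and Liu (2026b), and the Silver rate by Jeong and Hong (2026). These sharp results use Moreau envelopes of multivariate functions. For sums of scalar losses, the Huber chain of Jung et al. (2026) gives the exponent $\log_2(1+\sqrt3)$.

**Checkpoint chains.** We take the sequential chain architecture from Jung et al. (2026). Terminal weights, retention blocks and gap charges come from Ma and Zhang (2026). The idea of bending the gradient before a long step is due to Ye and Liu (2026b); we realize it with Huber terms and under momentum. Our selection argument penalizes gaps linearly, as in Ye and Liu (2026a), and averages over thresholds, as in Jeong and Hong (2026).

## 2 Main results

### 2.1 Setting and worst-case error

For $T\ge2$, the method is
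$$x_{-1}=x_0,\qquad x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta_t(x_t-x_{t-1}),\quad 0\le t<T. \tag{2.1}$$
Let $\mathscr G$ consist of the finite sums $f(x)=\sum_i\phi_i(\langle A_i,x\rangle)$, in any dimension, that have a minimizer $x^\star$ and satisfy
$$0\le\phi_i''\le L_i,\qquad \operatorname{TV}(\phi_i'')\le2L_i,\qquad \sum_iL_iA_iA_i^\top\preceq I. \tag{2.2}$$
Here $\phi_i'$ is an indefinite integral of $\phi_i''$, and TV is total variation on $\mathbb R$. The middle condition is automatic for unimodal $\phi_i''$. The last is the usual normalization of the smoothness constant. Define
$$R_T(\eta,\beta)=\sup\{f(x_T)-f^\star:\ f\in\mathscr G,\ \|x_0-x^\star\|\le1\}.$$
For smoothness bound $L$ and initial distance $r$, all errors scale by $Lr^2$. Below, $c$ and $C$ are positive absolute constants.

### 2.2 Main theorems

**Theorem 2.1 (Exact deterministic rate).** For every $\eta\in[0,\infty)^T$ and $\beta\in[0,1]^T$,
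$$R_T(\eta,\beta)\ge cT^{-4/3}.$$
A weighted Huber regression in dimension at most $2T+1$ is a witness. Conversely, an explicit schedule with momenta in $[0,1)$ has $R_T\le CT^{-4/3}$.

**Theorem 2.2 (Momentum is necessary).** For every $\eta\in[0,\infty)^T$, we have $R_T(\eta,0)\ge cT^{-1.28}$.

**Theorem 2.3 (Random schedules).** There is a distribution on $[0,\infty)^T\times[0,\infty)^T$, depending only on $T$, such that for every $f\in\mathscr G$ and $\|x_0-x^\star\|\le1$,
$$\mathbb E f(x_T)-f^\star\le CT^{-8/5}\log^{16/5}T.$$

Members of $\mathscr G$ are convex and $1$-smooth. Hence the lower bound in Theorem 2.1 also holds on the full smooth convex class.

### 2.3 Proof roadmap

A heuristic explains the exponents. With high momentum and $\eta\approx\tau^2$, the method simulates a particle for time $T\tau$ and aims at error $(T\tau)^{-2}$. Each collision with a loss takes unit time and changes the energy by a relative amount $\tau^2$. If these changes add up, we need $T\tau^3\lesssim1$. If only their squares add up, we need $T\tau^5\lesssim1$.

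Section 3 turns scalar collisions into one static objective. Section 4 shows that their gains can always be made to add up. Section 5 transfers motion between blocks of updates, and Section 6 selects blocks to prove the lower bounds. Section 7 treats the upper bounds.

## 3 Static certificates for Heavy Ball

### 3.1 A kicked particle

For the lower bounds, replace $\beta_0$ and every zero momentum by a number in $(0,1/T]$, and start from $x_{-1}=0$, $x_0=e_1$. As this number tends to zero, the change in $f(x_T)$ vanishes uniformly over objectives with minimizer $0$ and a given smoothness constant. Our bounds do not depend on the number, so the replacement is harmless.

Put $a_{-1}=1$, $a_t=\beta_ta_{t-1}$ and $b_t=\eta_t/a_t$. Define times $s_{-1}<\dots<s_T=0$ by $s_{t+1}-s_t=a_t$. The piecewise linear path with $x(s_t)=x_t$ solves
$$x''=-\nabla f(x)\,\mu,\qquad \mu=\sum_{t=0}^{T-1}b_t\delta_{s_t}.$$
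We call the atoms of $\mu$ *kicks*. The spacings $a_t$ are nonincreasing, and $|s|$ is the time remaining at $s$. The *memory* and *weight* of update $t$ are $m_t=|s_t|/a_t$ and $h_t=b_t|s_t|$.

### 3.2 Fronts and links

Let $\varphi_\delta(z)=\int_0^z\min\{u_+,\delta\}\,du$. A *wall* is a function $\lambda\varphi_\delta(\langle n,x\rangle-c')$ with $0<\lambda\le1$ and $\|n\|\le1$. It is *inactive* where its argument is nonpositive.

A sum of walls, with last coordinate $y$, has a *front* at time $\sigma<0$ with speed $p>0$ and level $Y$ if:

- **(F1)** All walls are inactive at the origin.
- **(F2)** We have $0\le y(s)\le Y$ for $s\le\sigma$, and $y(s)=Y+p(s-\sigma)$ for $s\ge\sigma$.
- **(F3)** For $s\in[\sigma,0]$, all walls are inactive at $x(s)$, even if $y(s)$ is replaced by any number at least $Y$.

Its *amplitude* is $D=p|\sigma|$. The empty sum has a front at $s_{-1}$ with $Y=0$ and $D\ge1$. *Waiting* moves a front to any later time at the same speed.

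A *link* is a family of new walls that depend only on $y$ and on at most two new coordinates, initially zero and at rest. We require:

- **(L1)** The new walls are inactive when $0\le y\le Y$ and the new coordinates vanish.
- **(L2)** The path driven from time $\sigma$ by the new walls alone keeps $y\ge Y$ until time $0$.

By (L1), adding a link preserves the past and (F1). By (L2) and (F3), the old walls never act again. To obtain a new front, it therefore suffices to check (F2) and (F3) for the link alone.

Every link will have at most $k+1$ walls, for an absolute constant $k$. Each coordinate belongs to at most two links, so $\sum\lambda nn^\top\preceq(2k+2)I$. Each link that adds coordinates uses a kick of its own, so the dimension is at most $2T+1$.

A wall is an ordinary Huber loss plus an affine function. Up to a constant, the affine parts sum to one more Huber loss, saturated on a ball containing the path and the origin. We thus obtain a Huber regression in $\mathscr G$ by running the construction for $\eta/(2k+3)$ and dividing the objective by $2k+3$. We ignore this constant from now on.

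**Lemma 3.1 (Terminal loss).** A front of amplitude $D$, followed by updates of total weight $G$, yields an instance with error at least $D^2/[4(1+G)]$.

*Proof.* Add $\varphi_\delta(y-Y)$ with $\delta=D/(1+2G)$. Then $y(0)-Y\ge D-\delta G=\delta(1+G)$, and concavity of $y$ gives (L2). The loss is at least $\delta^2(G+\frac12)$. ∎

### 3.3 Collisions

A *collision* on $[\sigma,\sigma']$, where $\sigma'<0$, is a scalar solution of $z''=-\lambda\varphi_\delta'(z)\mu$ that vanishes at both endpoints and is positive between them. Put
$$r=-z'(\sigma')/z'(\sigma),\qquad \gamma=r|\sigma'|/|\sigma|.$$
We call $r$ its *restitution*.

**Lemma 3.2 (Passing motion on).** Take a front at $\sigma$, a collision on $[\sigma,\sigma']$, and an acute angle $\alpha$ with $\gamma\le\tan^2\alpha\le r$. There is a front at $\sigma'$ with
$$p'=(1+r)p\sin\alpha\cos\alpha,\qquad Y'=p'(\sigma'-\sigma)/(1+r).$$
The choice $\tan^2\alpha=r$ gives $p'=\sqrt r\,p$. The choice $\tan^2\alpha=\gamma$ gives $D'\ge\gamma^{3/2}D/(1+\gamma)$ and $Y'\le D'/\gamma$.

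*Proof.* Add a coordinate $y_1$ and rotate:
$$z=(y-Y)\cos\alpha-y_1\sin\alpha,\qquad \zeta=(y-Y)\sin\alpha+y_1\cos\alpha. \tag{3.1}$$
Scale the collision and $\delta$ so that $z'(\sigma)=p\cos\alpha$, and add the wall $\lambda\varphi_\delta(z)$. It satisfies (L1). Then $z$ follows the collision, while $\zeta=p(s-\sigma)\sin\alpha$.

The function $y-Y$ is concave and ends at $p|\sigma|\cos^2\alpha\,(\tan^2\alpha-\gamma)\ge0$, which gives (L2). After $\sigma'$ its slope is $p\cos^2\alpha\,(\tan^2\alpha-r)\le0$, which gives (F3). The coordinate $y_1$ is nondecreasing and has the stated level and speed. ∎

**Lemma 3.3 (Creating motion).** Let $\sigma<\xi<\sigma'<0$, with no kick in $(\xi,\sigma']$. Put $M=\mu((\sigma,\xi])$ and $G=\int_{(\sigma,\xi]}|s|\,d\mu$. If $M(\sigma'-\xi)\ge4$, a front at $\sigma$ extends to a front at $\sigma'$ with $D'/D\ge M|\sigma'|/(4G)$.

*Proof.* Let $\ell=\sigma'-\sigma$, and let $\bar\ell$ be the $\mu$-average of $\sigma'-s$ on $(\sigma,\xi]$. Then
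$$\frac{M|\sigma'|}{G}=\frac{|\sigma'|}{\bar\ell+|\sigma'|}\le\min\Big\{1,\frac{|\sigma'|}{|\sigma|}\frac{\ell}{\bar\ell}\Big\}.$$
If $\ell\le2\bar\ell$, waiting suffices. Otherwise solve $z''=-\varphi_1'(z)\mu$ backward from $z(\sigma')=0$, $z'(\sigma')=-v$, for $v\ge v_0=1/(\sigma'-\xi)$. For large $v$ we have $z(\sigma)>0$.

For $v=v_0$ we have $z(\sigma)<0$. Indeed, if $z(\sigma)\ge0$, concavity gives $\varphi_1'(z(s))\ge(s-\sigma)/\ell$ on $[\sigma,\xi]$. Jensen's inequality then gives $z(\sigma)\le v_0\ell-M(\ell-\bar\ell)^2/\ell<0$, a contradiction.

Some $v>v_0$ therefore gives a collision. Its force is nondecreasing on $[\sigma,\xi]$, because $z$ is concave and $z(\xi)\ge1$. So the barycenter $\bar s$ of $\varphi_1'(z)\mu$ satisfies $\sigma'-\bar s\le\bar\ell$. The condition $z(\sigma')=0$ reads $1+r=\ell/(\sigma'-\bar s)$, whence $r\ge\ell/(2\bar\ell)>1$. Lemma 3.2 with $\tan^2\alpha=\max\{1,\gamma\}$ gives $D'/D\ge\frac12\min\{1,\gamma\}$, as required. ∎

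## 4 Long runs of momentum force resonance

The next lemma is the source of the exponent $4/3$. Collisions lose almost nothing on average over their starting time. Their log-restitution is piecewise strongly concave in the stiffness of the wall, so the best stiffness beats the average.

**Lemma 4.1 (Resonance).** For each $\Lambda\ge2$ there is $C_\Lambda$ with the following property. Let $\sigma_1<\sigma_2<0$. Suppose the kicks in $(\sigma_1,\sigma_2)$ are at distance at least $w$ from each other and from the endpoints, and
$$w\,\mu((\sigma_1,\sigma_2))\ge C_\Lambda\big((\sigma_2-\sigma_1)/w\big)^{1/3}.$$
Then $[\sigma_1,\sigma_2]$ contains nonoverlapping collisions whose restitutions have product at least $\Lambda$.

*Proof.* Suppose all such products are below $\Lambda$. Constants in this proof may depend on $\Lambda$. We claim that if $[u,u+3S]\subset[\sigma_1,\sigma_2]$ has at most $N\ge1$ kicks in its first third, then
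$$S\,\mu([u+S,u+2S])\le CN^{4/3}. \tag{4.1}$$
Apply this with $S=2^{-j}(\sigma_2-\sigma_1)/3\ge w/2$ to the intervals that start at $\sigma_1$ or end at $\sigma_2$. Their middle thirds cover all kicks, and we may take $N=3S/w$. Summing over $j\ge0$ contradicts the hypothesis for large $C_\Lambda$.

To prove (4.1), rescale time and $\mu$ so that $u=0$ and $S=1$. We may assume that $M=\mu([1,2])$ is large in terms of $\Lambda$.

**1. The return map.** For $\lambda\in[\frac12,1]$, solve $z''=-\lambda z\mu$ with $z(\sigma)=0$, $z'(\sigma)=1$. If $z$ has a next zero $\Phi_\lambda(\sigma)$, its first arch is a collision for large $\delta$. Write $r_\lambda(\sigma)$ for the restitution.

We use Prüfer's representation. Write two solutions of Wronskian one as $\varrho\cos\vartheta$ and $\varrho\sin\vartheta$. Then $\vartheta'=\varrho^{-2}$ and $z(s)=\varrho(\sigma)\varrho(s)\sin(\vartheta(s)-\vartheta(\sigma))$. Hence $\vartheta(\Phi_\lambda(\sigma))=\vartheta(\sigma)+\pi$ and $r_\lambda(\sigma)=\varrho(\sigma)/\varrho(\Phi_\lambda(\sigma))$. So $\Phi_\lambda$ is defined on a left half-line, and
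$$\Phi_\lambda'=r_\lambda^{-2}. \tag{4.2}$$
By Sturm comparison, $\Phi_\lambda$ is nonincreasing in $\lambda$. Write $\Phi=\Phi_{1/2}$.

**2. All early collisions are short.** Let $n=\lfloor\sqrt M/3\rfloor$. Some interval of length $1/n$ in $[1,2]$ has mass at least $9n$. Let $[\sigma_*,\sigma_*+3/n]$ be its concentric triple. The trapezoid $\psi$ that equals one on the interval and vanishes at the ends of the triple has $\int\psi'^2=2n<\frac12\int\psi^2d\mu$. Thus $\Phi(\sigma_*)\le\sigma_*+3/n$.

For $\sigma\in[0,\sigma_*]$, let $j$ be maximal with $\Phi^j(\sigma)\le\sigma_*$. Split $[\sigma,\Phi(\sigma)]$ at $\Phi^{-j}(\sigma_*)$. The maps $\Phi^{j+1}$ and $\Phi^j$ send the two pieces to nonoverlapping parts of $[\sigma_*,\Phi(\sigma_*)]$. By (4.2) and our assumption, their derivatives are at least $\Lambda^{-2}$. Therefore
$$\Phi_\lambda(\sigma)-\sigma\le\ell:=3\Lambda^2/n\le\tfrac12\qquad(0\le\sigma\le\tfrac12).$$
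Since $\log r_\lambda\ge\frac12(1-\Phi_\lambda')$, it follows that
$$\int_0^{1/2}\log r_\lambda(\sigma)\,d\sigma\ge-\ell/2. \tag{4.3}$$

**3. Concavity in the stiffness.** Fix $\sigma$, and let $\nu(\sigma)\ge1$ count the kicks in $(\sigma,\sigma+\ell)$. The range $[\frac12,1]$ splits into at most $\nu(\sigma)$ intervals on which the collision has a fixed last kick.

On such an interval $r_\lambda=-Q(\lambda)$, where the polynomial $Q$ is the slope of $z$ just after that kick. At any complex root of $Q$, integration by parts gives $\int|z'|^2=\lambda\int|z|^2d\mu$. So all roots $\lambda_j$ are real and positive. As $Q(0)=1$ and $Q(\lambda)<0$, one of them lies in $(0,\lambda)$. Thus
$$\partial_\lambda^2\log r_\lambda=-\sum_j(\lambda-\lambda_j)^{-2}\le-1.$$
On an interval of length $l$, such a function falls short of its supremum by at least $l^3/24$ in integral.

**4. Summation.** Let $V(s)\in[0,\log\Lambda]$ be the supremum of $\sum\log r$ over nonoverlapping collisions in $[0,s]$. Appending a collision gives $V(\sigma+\ell)-V(\sigma)\ge\log r_\lambda(\sigma)$ for every $\lambda$. Step 3 now yields
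$$\int_{1/2}^1\big[V(\sigma+\ell)-V(\sigma)-\log r_\lambda(\sigma)\big]d\lambda\ge\frac1{192\,\nu(\sigma)^2}.$$
Integrate over $\sigma\in[0,\frac12]$. By (4.3), the left side is at most $\ell(\frac12\log\Lambda+\frac14)$. Since $\int\nu\le N\ell$, Jensen's inequality bounds the right side below by $c/(N\ell)^2$. Hence $N^2\ell^3\ge c$. With $\ell\le CM^{-1/2}$, this is (4.1). ∎

## 5 Transferring motion between blocks

Fix a small $\epsilon>0$. Working backward from $T-1$, partition the updates into maximal consecutive blocks $J$ with $|s_{\max J}|\ge(1-\epsilon)|s_{\min J}|$. Define
$$d_J=m_{\max J},\qquad H_J=\sum_{t\in J}h_t,\qquad B_J=C_0d_J^{4/3},\qquad \sigma_J=s_{\max J}+\epsilon a_{\max J}.$$
Consecutive right endpoints $t<t'$ satisfy $\epsilon|s_t|\le s_{t'}-s_t\le(t'-t)a_t$. Since $m_{T-1}=1$,
$$\sum_Jd_J\le T/\epsilon. \tag{5.1}$$
We also prepend an *initial block* $\{-1\}$, with $d=1$ and $\sigma=s_{-1}$. Call a front *sharp* if $Y\le\upsilon D$. The initial front is sharp.

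**Proposition 5.1 (Block transfer).** For every $K>1$ and $\kappa\in(0,1)$ there are constants $k,\upsilon,\epsilon,C_0$ with the following property. Let block $I$ precede block $J$, and let $G$ be the total weight strictly between them. Suppose
$$H_J\ge B_J,\qquad G+H_J\ge B_I.$$
Then every sharp front at $\sigma_I$ extends to a sharp front at $\sigma_J$ with
$$D'/D\ge\min\{K,\ \kappa H_J/G\}.$$

For $G=0$ the minimum is $K$. Appendix A gives the proof. If the impulse of $J$ is spread out, or earlier motion persists into $J$, resonance supplies the gain. Otherwise $J$ is dominated by one long step, and we turn the gradient into a new coordinate just before it.

## 6 Checkpoint selection and the lower bounds

Fix $\kappa=0.995$ and $q=1/1.28$, and define
$$\psi(u)=\begin{cases}-u,&u<0.28,\\ \log\min\{K,e\kappa u\},&u\ge0.28.\end{cases}$$
As $K\to\infty$, direct integration gives
$$\int_0^\infty\psi(1/\theta)\theta^{q-1}d\theta\ \longrightarrow\ 1.28\cdot0.28^{-q}\,\big[1.28+\log(0.28\kappa)\big].$$
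The bracket exceeds $0.002$. Fix $K>1$ so that the integral is positive. The integrand changes sign once, from positive to negative. By scaling,
$$\int_0^\Theta\psi(H/\theta)\theta^{q-1}d\theta\ge0\qquad\text{for all }H,\Theta>0. \tag{6.1}$$

*Proof of the lower bounds in Theorems 2.1 and 2.2.*

**1. Candidates and charges.** Start from the initial block. Given the current block $I$, pass over the longest run of following blocks with total weight below $B_I$, and record that weight as one *charge*. After this run, record $H_J$ as a charge for each block with $H_J<B_J$, until a block with $H_J\ge B_J$ appears. That block is the next *candidate*, and we repeat from it. Finally, add a charge $1$ at the end.

Apart from the last one, the charges are bounded by the budgets $B_J$ of distinct blocks. Proposition 5.1 applies from the initial block, or from any candidate, to any later candidate.

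**2. Selection at one threshold.** For $\theta>0$, select the candidates with $H_J\ge0.28\,\theta$. Let $G_J$ be the weight in the gap before a selected block $J$, and let $G_{\rm fin}$ be the weight in the final gap. Let $\mathcal R$ be the supremum of the errors of the instances constructed in this way. Proposition 5.1 and Lemma 3.1 give
$$4\mathcal R\ge\frac1{1+G_{\rm fin}}\prod_{J\text{ selected}}\min\{K,\kappa H_J/G_J\}^2.$$
Suppose a gap contains unselected candidates of total weight $u\theta$, together with some charges $g$. Put $E=e^u\prod_g(1+eg/\theta)\ge1$. Then $u\theta+\sum g\le\theta E/e$. Hence the factor for $J$ is at least $\min\{K,e\kappa H_J/\theta\}/E$, and in the final gap $1+G_{\rm fin}\le\theta E^2$. Taking logarithms,
$$\tfrac12\log(4\mathcal R\theta)\ge\sum_{\text{candidates}}\psi(H_J/\theta)-\sum_{\text{charges}}\log(1+eg/\theta).$$

**3. Averaging.** Integrate against $\theta^{q-1}d\theta$ up to $\Theta=1/(4\mathcal R)$. The left side gives $-\Theta^q/(2q^2)$. Candidates contribute nonnegative amounts by (6.1), and each charge contributes at least $-Cg^q$. Thus
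$$\mathcal R\ge c\Big(\sum g^q\Big)^{-1/q}.$$
Since $q\ge3/4$, (5.1) gives
$$\Big(\sum g^q\Big)^{1/q}\le\Big(\sum g^{3/4}\Big)^{4/3}\le CT^{4/3}.$$
This proves the lower bound in Theorem 2.1.

For gradient descent, the perturbed momenta are at most $1/2$, so every $d_J\le2$. Then $\sum g^q\le CT$, which proves Theorem 2.2. ∎

## 7 Energy control and the upper bounds

The notation here is independent of Sections 3–6. Take $x^\star=0$ and $f^\star=0$. Rescale the rows so that $L_i=1$ and $\|A\|\le1$. We may assume that each $\phi_i$ is smooth: mollify it, restore $\phi_i'(0)$ by a linear term, and pass to the limit at the end. Choose $W_i$ with $W_i'=|\phi_i'''|$ and $|W_i|\le1$.

For a state $\omega=(x,p)$, write $g=\nabla f(x)$, $r=Ax$, $\xi=Ap$ and $\mathcal H=f(x)+\frac12\|p\|^2$. Then $\|g\|^2+\|p\|^2\le2\mathcal H$. The Verlet step $V_a\omega=(x_a,p_a)$ is
$$p^+=p-\tfrac a2g,\qquad x_a=x+ap^+,\qquad p_a=p^+-\tfrac a2g_a,$$
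where $g_a=\nabla f(x_a)$. Expanding the squares gives its energy error:
$$\mathcal E_a(\omega):=\mathcal H(V_a\omega)-\mathcal H(\omega)=\operatorname{Tr}(x,x_a)+\tfrac{a^2}8\big(\|g_a\|^2-\|g\|^2\big), \tag{7.1}$$
$$\operatorname{Tr}(x,x')=f(x')-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(x'),x'-x\rangle.$$

### 7.1 From approximate conservation to convergence

Given increments $0<a_t\le\bar a$, put $S_0=1$, $S_{t+1}=S_t+a_t$ and $\theta_{t+1}=1-5a_t/S_{t+1}$. Start with $p_0=0$. Obtain $\omega_{t+1}$ from $V_{a_t}\omega_t$ by multiplying its velocity by $\theta_{t+1}$. This is (2.1) with $\beta_0=0$, $\eta_0=a_0^2/2$ and
$$\beta_t=\theta_ta_t/a_{t-1},\qquad \eta_t=\tfrac12a_t(a_t+\theta_ta_{t-1}).$$

**Lemma 7.1 (Damping).** Let $\bar a$ be below a small absolute constant. Let $\widetilde{\mathcal H}=\mathcal H+\mathcal C$, where for $\theta\in[0,1]$,
$$|\mathcal C|\le\bar a\mathcal H,\qquad |\mathcal C(x,\theta p)-\mathcal C(x,p)|\le\bar a(1-\theta)\mathcal H(x,p). \tag{7.2}$$
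Put $\mathcal L_t=S_t^2\widetilde{\mathcal H}(\omega_t)+3S_t\langle x_t,p_t\rangle+6\|x_t\|^2$ and $\mathcal H_t=\mathcal H(\omega_t)$. Then $\mathcal L_0\le7$, $\mathcal L_t\ge S_t^2\mathcal H_t/5$, and
$$\mathcal L_{t+1}-\mathcal L_t\le S_t^2\big[\widetilde{\mathcal H}(V_{a_t}\omega_t)-\widetilde{\mathcal H}(\omega_t)\big]-\tfrac12S_ta_t\mathcal H_t. \tag{7.3}$$

*Proof.* The first two claims follow from $f(x_0)\le\frac12$ and $3S\langle x,p\rangle+6\|x\|^2\ge-\frac38S^2\|p\|^2$.

Drop the index $t$ and note that $S_{t+1}\theta_{t+1}=S-4a$. The increment of $S\langle x,p\rangle+2\|x\|^2$ is exactly
$$(S-2a)a\|p^+\|^2-\tfrac a2\big[S\langle x,g\rangle+(S-4a)\langle x_a,g_a\rangle\big].$$
By convexity, this is at most $Sa[\|p\|^2-f(x)+O(\bar a)\mathcal H]$. Expanding and using (7.2),
$$S_{t+1}^2\widetilde{\mathcal H}(\omega_{t+1})-S^2\widetilde{\mathcal H}(V_a\omega)=Sa\big[2f(x)-4\|p\|^2+O(\bar a)\mathcal H\big].$$
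Add three times the first estimate to the second. ∎

### 7.2 The deterministic schedule

*Proof of the upper bound in Theorem 2.1.* Take $a_t=\bar a=\tau=cT^{-1/3}$. For $t\ge1$ this gives $\beta_t=1-5\tau/(1+t\tau)$ and $\eta_t=\tau^2(1+\beta_t)/2$. Define
$$\Psi(x,p)=\sum_iW_i(r_i)\,\xi_i|\xi_i|,\qquad \mathcal C=-\tfrac{\tau^2}8\big(\|g\|^2+\Psi\big).$$
We have $|\Psi(x,p)-\Psi(x,p')|\le\|p-p'\|(\|p\|+\|p'\|)$, so (7.2) holds.

If $r_i$ moves by $d$, the contribution of $\phi_i$ to Tr is
$$-\frac{d^3}2\int_0^1u(1-u)\phi_i'''(r_i+ud)\,du\le\frac{d|d|}8\big[W_i(r_i+d)-W_i(r_i)\big].$$
Thus $\operatorname{Tr}(x,x_\tau)\le\frac{\tau^2}8[\Psi(x_\tau,p^+)-\Psi(x,p^+)]$. Replacing $p^+$ by $p_\tau$ and by $p$ costs $O(\tau^3)\mathcal H$. By (7.1),
$$\widetilde{\mathcal H}(V_\tau\omega)-\widetilde{\mathcal H}(\omega)\le C\tau^3\mathcal H.$$
Since $S_t\tau^2\le c^2+c^3$, the right side of (7.3) is nonpositive for small $c$. Hence $f(x_T)\le35/(T\tau)^2=CT^{-4/3}$. ∎

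### 7.3 The random schedule

For Theorem 2.3, we may assume that $T$ is large. Put
$$\bar a=c\,(T\log^3T)^{-1/5},\qquad \tau=\bar a/\log T.$$
Let the $a_t$ be independent, each the minimum of $\bar a$ and an exponential variable of mean $\tau$. Then $\mathbb Ea_t\ge\tau/2$.

With absolute values taken coordinatewise, define
$$\dot g=\nabla^2f(x)p,\qquad \Omega_i=|\xi_i|\big[W_i(r_i+3\bar a|\xi_i|)-W_i(r_i-3\bar a|\xi_i|)\big],$$
$$\Theta=\bar a\mathcal H+\langle|A\dot g|+|\xi|,\Omega\rangle.$$

**Lemma 7.2 (Mean energy error).** There is a $\mathcal C$ satisfying (7.2) such that, for every state,
$$\mathbb E_a\widetilde{\mathcal H}(V_a\omega)-\widetilde{\mathcal H}(\omega)\le C\bar a^4\Theta(\omega).$$

**Lemma 7.3 (Counting crossings).** Along any $2/\bar a$ or fewer consecutive updates starting at $t_0$,
$$\sum_ta_t\Theta(\omega_t)\le C\bar a(\log T)\mathcal H_{t_0}.$$

Both lemmas are proved in Appendix B.

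*Proof of Theorem 2.3.* Split the updates into windows of between $1/(2\bar a)$ and $2/\bar a$ updates. We have $\mathcal H_{t+1}=(1+O(\bar a))\mathcal H_t$. So within a window $[t_0,t_1)$, both $S_t$ and $\mathcal H_t$ stay within constant factors of their initial values.

Since $a_t$ is independent of the past, $\mathbb E[S_t^2\Theta(\omega_t)]\le\frac2\tau\mathbb E[a_tS_t^2\Theta(\omega_t)]$. Lemmas 7.1–7.3 therefore give
$$\mathbb E[\mathcal L_{t_1}-\mathcal L_{t_0}]\le\mathbb E\Big[S_{t_0}\mathcal H_{t_0}\Big(CS_{t_0}\bar a^4\log^2T-\frac1{C\log T}\Big)\Big].$$
As $S_{t_0}\le2T\bar a$, this is nonpositive for small $c$. Hence $\mathbb E[S_T^2f(x_T)]\le35$.

By Hoeffding's inequality, $S_T\ge T\tau/4$ except with probability at most $\exp(-T/(8\log^2T))$. We always have $f(x_T)\le\exp(CT^{4/5})$, so the exceptional event is negligible. Thus
$$\mathbb Ef(x_T)\le C/(T\tau)^2\le CT^{-8/5}\log^{16/5}T.\qquad∎$$

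## 8 Conclusion

On generalized linear objectives, deterministic Heavy Ball in the classical parameter range has optimal error $\Theta(T^{-4/3})$. It is polynomially faster than every nonnegative gradient-descent schedule and polynomially slower than Nesterov's method.

We have not proved that the randomized exponent $8/5$ is optimal. The deterministic lower bound does not cover momenta above one. On the full smooth convex class, our result confines the deterministic exponent to $[\log_2(1+\sqrt2),4/3]$ without determining it.

## A Verification of the block transfer

### A.1 Constants

Choose $k$ large and $\delta_0>0$ small so that, with $\vartheta=\pi/(2k)$,
$$\kappa_1:=\cos^{2k-1}\vartheta>(1+\delta_0)\kappa+\delta_0K. \tag{A.1}$$
Put $\varrho=\cos^2\vartheta$ and
$$v_j=(\varrho^j\cos j\vartheta,\ j\chi,\ -\varrho^j\sin j\vartheta),\qquad0\le j<k.$$
Let $v_k=(\nu,(k-1)\chi,-\kappa_1)$ with $\nu=\chi^2/2$. It differs from $v_{k-1}$ only in its first entry. Put $n_j=v_j-v_{j-1}$.

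For $\chi=0$ and $j<k$, identify $v_j$ with the complex number $(\varrho e^{i\vartheta})^j$. Then $n_j$ has argument $j\vartheta+\pi/2+\vartheta'$, where $\tan\vartheta'=\cos\vartheta\tan(\vartheta/2)$. This argument lies in $(\pi/2,\pi)$. We can therefore fix $0<\chi\le\delta_0/(4k)$ so small that:

- for $j<k$, the vector $n_j$ has negative first and third entries, and second entry $\chi$;
- $n_k=(-\pi_0,0,0)$ for some $0<\pi_0<1$;
- all $j$ satisfy $\|n_j\|\le1$ and $\langle n_j,v_j\rangle\le-\gamma_*$, for some $\gamma_*>0$.

In particular, $\langle n_i,n_j\rangle\ge0$. Define $\Gamma=k+1$ and
$$E_k=0,\qquad E_{j-1}=E_j+(1+\Gamma E_j)/\gamma_*\quad(j=k,\dots,0),$$
$$R=1+\Gamma E_0,\qquad R'=\max\{R+E_{-1},\,8R/(\chi\delta_0)\},\qquad \upsilon=\chi\delta_0/4.$$
Next take $\epsilon$ sufficiently small, and last take $C_0$ sufficiently large. Constants in $O(\epsilon)$ depend only on $k$.

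Write $\sigma=\sigma_I$, $H=H_J$, $M=\sum_{t\in J}b_t$, $w=\epsilon a_{\max J}$ and $\rho=H/(G+H)$. The required amplitude ratio is at most $2K\rho$.

The window $[s_{\min J}-w,\sigma_J]$ lies after $\sigma$ and has length at most $4d_Jw$. All its times have modulus $(1+O(\epsilon))|\sigma_J|$. Consequently,
$$H=(1+O(\epsilon))M|\sigma_J|,\qquad wM\ge\tfrac12\epsilon C_0d_J^{1/3}. \tag{A.2}$$
Let $t$ be the last index in $J$ with $\mu([s_t,\sigma_J])\ge\epsilon M$.

### A.2 Persistent motion

Suppose $|\sigma_J|\ge\epsilon\rho|\sigma|$ or $\mu((\sigma,s_t))\ge\epsilon M$. In the first case, wait. In the second, apply Lemma 3.3 with $\xi=s_{t-1}$; its hypothesis follows from (A.2). Either way we obtain a front at $s_t-w$ with amplitude at least $\epsilon\rho D/8$.

By (A.2), Lemma 4.1 applies on $[s_t-w,\sigma_J]$ with $\Lambda=(32K/\epsilon)^2$. Use Lemma 3.2 with $\tan^2\alpha=r$ for each collision, waiting between them and afterwards. The speed grows by a factor of at least $\sqrt\Lambda$, so $D'\ge2K\rho D$. The last collision starts inside the window, so $Y'=O(\epsilon)D'$ and the front is sharp.

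### A.3 An isolated long step

We may now assume
$$|\sigma_J|<\epsilon\rho|\sigma|,\qquad \mu((\sigma,s_t))<\epsilon M. \tag{A.3}$$
Then $b:=b_t\ge(1-2\epsilon)M$ and $h:=h_t=(1+O(\epsilon))H$. By (A.2), $bw$ is as large as we wish.

By continuity, there is $P>0$ such that the solution of
$$\bar z''=-\varphi_1'(\bar z)\mu,\qquad \bar z(\sigma)=0,\quad \bar z'(\sigma)=P$$
has $\bar z(s_t)=R$. Equivalently,
$$P(s_t-\sigma)=R+\int_{(\sigma,s_t)}(s_t-s)\varphi_1'(\bar z)\,d\mu. \tag{A.4}$$
Put $D_0=P|\sigma|$. Using (A.3) and $R\le\epsilon H$, we get
$$D_0\le(1+O(\epsilon))G+O(\epsilon)H,\qquad P=O(\epsilon)b. \tag{A.5}$$
Let $i_1=\max I+1$ and $z_1=\bar z(s_{i_1})=P(s_{i_1}-\sigma)$. Then $z_1\le D_0\le2d_Iz_1$. For the initial block this uses $\beta_0\le1/T$.

**Shallow entry.** Suppose $z_1<R'$. By concavity, the force in (A.4) is at least $z_1/R'$ at every kick. Hence $\int_{(\sigma,s_t)}(s_t-s)\,d\mu\le2R'd_I$, and (A.3) gives $G\le2R'd_I+H$. Since $G+H\ge C_0d_I$,
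$$h/D_0\ge(C_0-2R')/(8R').$$
After $s_t$ the slope of $\bar z$ is at most $-b/2$, so $\bar z$ reaches zero before $s_t+w$. This collision has $\gamma\ge h/(4D_0)$, which is as large as we wish. Apply Lemma 3.2 with $\tan^2\alpha=\gamma$, and wait until $\sigma_J$. The result is a sharp front with $D'\ge KD$.

### A.4 Bending the gradient

It remains to treat $z_1\ge R'$. Then $\bar z\ge R$ on $[s_{i_1},s_t]$, so its force there is one.

Put $\tan\alpha=\delta_0(1+h/D_0)$. Rescale lengths so that $p\cos\alpha=P$; this affects neither amplitude ratios nor sharpness. Add coordinates $y_1,y_2$, and write $X=(z,\zeta,y_2)$ with $z,\zeta$ as in (3.1). The reference path is
$$\bar X(s)=\big(\bar z(s),\ P(s-\sigma)\tan\alpha,\ 0\big).$$
For a point $X_*$ to be determined, the link is
$$(1-\pi_0)\varphi_1(z)+\varphi_1(-\langle n_k,X-X_*\rangle)+\sum_{j<k}\varphi_1(1+\langle n_j,X-X_*\rangle).$$
Where $z\ge1$, its gradient is
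$$v_0+\sum_{j\le k}u_jn_j,\qquad u_j=\varphi_1'(1+\langle n_j,X-X_*\rangle). \tag{A.6}$$
At $X_*$ this equals $v_k$.

**1. Choose $X_*$.** Put $\Delta_i=\bar z(s_i)-R$. Let $i_0$ be the last index in $[i_1,t]$ with $\Delta_{i_0}\ge E_0$. By concavity, $\Delta_i$ decreases strictly from $i_0$ to $\Delta_t=0$.

Given numbers $u_{j,i}\in[0,1]$ for $i_0<i<t$, start as $\bar X$ does and drive a path $X_i=X(s_i)$ with the gradients
$$g_i=v_0\quad(i\le i_0),\qquad g_i=v_0+\sum_ju_{j,i}n_j\quad(i_0<i<t).$$
Brouwer's theorem gives a choice with $u_{j,i}=\varphi_1'(1+\langle n_j,X_i-X_t\rangle)$. Set $X_*=X_t$.

The $z$-velocity is already negative after update $i_0$. So for $i_0\le i<t$,
$$X_{i+1}-X_i=-(\Delta_i-\Delta_{i+1})\bar g_i+(0,a_iP\tan\alpha,0), \tag{A.7}$$
where $\bar g_i$ is a convex combination of $g_{i_0},\dots,g_i$. Since $\bar g_{i_0}=v_0$, we get $\|X_i-\bar X(s_i)\|\le\Gamma E_0=R-1$. In particular, $z\ge1$ at updates $i_1,\dots,t$.

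**2. Check consistency up to $i_0$.** We show by downward induction on $j$ that, for $i_0\le i\le t$,
$$\Delta_i\ge E_j\ \Longrightarrow\ \langle n_{j'},X_*-X_i\rangle\ge1\quad\text{for all }j'>j.$$
For $j=k$ there is nothing to prove. Assume the statement for $j$.

If $\Delta_i\ge E_j$, each of $g_{i_0},\dots,g_i$ is $v_j$ minus a nonnegative combination of $n_1,\dots,n_j$. Hence $\langle n_j,\bar g_i\rangle\le-\gamma_*$. The remaining steps reduce $\Delta$ by at most $E_j$ in total. Thus (A.7) gives
$$\langle n_j,X_*-X_i\rangle\ge\gamma_*(\Delta_i-E_j)-\Gamma E_j.$$
This is at least one when $\Delta_i\ge E_{j-1}$, which closes the induction.

All $u_j$ in (A.6) therefore vanish at $X_{i_0}$. They also vanish at $X_{i_1}$, since $\langle n_j,v_0\rangle\le-\gamma_*$ gives
$$\langle n_j,X_*-X_{i_1}\rangle\ge\gamma_*\Delta_{i_1}-\Gamma E_0\ge1.$$
The function $\langle n_j,\bar X(s)\rangle$ is convex, so they vanish in between as well. Our path is thus the true trajectory of the link, and its gradient at $s_t$ is $v_k$.

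**3. Preserve the past.** The points in (L1) have $-\upsilon D_0\le z\le0$, $\zeta\le0$ and $y_2=0$. The first two walls are inactive there. The second coordinate of $\bar X(s_t)$ is at least $\frac12D_0\tan\alpha=\frac12\delta_0(D_0+h)$. Since $D_0\ge R'$, every other wall has argument at most
$$2R+\upsilon D_0-\tfrac12\chi\delta_0D_0\le0.$$

**4. Leave all walls.** By (A.3) and (A.5), we have $P\tan\alpha=\delta_0(P+b|s_t|/|\sigma|)=O(\epsilon)b$. So the velocity just before $s_t$ is $O(\epsilon)b$. Free flight after $s_t$ is therefore
$$X(s)=X_*-l\,(v_k+O(\epsilon)),\qquad l=b(s-s_t)\in[0,h].$$
For $s\ge s_t+w$, the number $l$ is large, and $z\le2R-\nu l/2\le0$. The first two walls are then inactive. Replace $y_2(s)$ by any number at least $y_2(s_t)$. Each remaining wall has argument at most
$$1-l\big(\chi^2-\nu-O(\epsilon)\big)\le0.$$
So the flight is indeed free, and (F3) holds at $\sigma_J$. No wall pushes $y_2$ downward, so (F2) holds too, with
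$$D'=(\kappa_1+O(\epsilon))h,\qquad Y'\le R+2b(\sigma_J-s_t)=O(\epsilon)h.$$
The new front is sharp.

**5. Keep the old walls inactive.** Recall that $y-Y=z\cos\alpha+\zeta\sin\alpha$. Up to $s_t$, both $z$ and $\zeta$ are nonnegative; for $\zeta$ we use $z_1\tan\alpha\ge\delta_0R'\ge R$. After $s_t$, the function $y-Y$ is affine. At time $0$,
$$z\ge-2\nu h,\qquad \zeta\ge\tfrac12\delta_0(D_0+h)-R-k\chi h\ge\tfrac14\delta_0h.$$
Since $\tan\alpha\ge\delta_0$ and $2\nu\le\delta_0^2/4$, condition (L2) follows.

Finally, $D=D_0/\cos\alpha\le(1+\delta_0)D_0+\delta_0h$. By (A.5),
$$\frac D{D'}\le\frac{(1+\delta_0+O(\epsilon))\,G/H+\delta_0+O(\epsilon)}{\kappa_1-O(\epsilon)}.$$
By (A.1), this is at most $\max\{G/(\kappa H),1/K\}$ for small $\epsilon$. Proposition 5.1 is proved. ∎

## B Energy estimates for random increments

### B.1 Proof of Lemma 7.2

**1. The corrector.** Let $(X,P)$ be the exact flow $X'=P$, $P'=-G$ from a given state, where $G=\nabla f(X)$. For $0<b\le\bar a$, let $\bar P$ be the mean of $P$ on $[0,b]$. Put $m=\int_0^b(s-\frac b2)G\,ds$ and
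$$B_b=-\langle m,\bar P\rangle-\int_0^b\|P-\bar P\|^2ds+\frac{b^2}8\int_0^b\|G\|^2ds.$$
The first two terms sum to
$$\tfrac12\langle P(0)+P(b),X(b)-X(0)\rangle-\int_0^b\|P\|^2ds.$$
Differentiate along the flow and use conservation of energy. The derivative of $B_b$ is exactly the right side of (7.1) with $a=b$ and with $X(b)$ in place of the Verlet position. Call this quantity $\mathcal E_b^{\rm ex}$.

Let $a,b$ be independent copies of the increment, and define
$$\mathcal C=\mathbb E_b[\mathcal E_b-\tau^{-1}B_b].$$
The truncated exponential law satisfies $\mathbb EF(a)-F(0)=\tau\,\mathbb E[F'(a)\mathbf 1_{a<\bar a}]$. Therefore
$$\mathbb E_a\widetilde{\mathcal H}(V_a\omega)-\widetilde{\mathcal H}(\omega)=\mathbb E_{a,b}\big[\mathcal E_b(V_a\omega)-\mathbf 1_{a<\bar a}\,\partial_aB_b(V_a\omega)\big]. \tag{B.1}$$

The case $\mathcal H(\omega)=0$ is trivial. Otherwise rescale lengths so that $\mathcal H(\omega)=1$.

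Consider an infinitesimal perturbation $(\delta x,\delta p)$ of a state of energy $O(1)$, and put $\varepsilon=\|\delta x\|+\bar a\|\delta p\|$. The linearized flow has
$$\delta X=\delta x+s\,\delta p+O(\bar a^2\varepsilon),\qquad \delta P=\delta p+O(\bar a\varepsilon),\qquad \delta G=O(\varepsilon).$$
Also $m=\frac12\int_0^bs(b-s)G'\,ds=O(\bar a^3)$. Hence
$$\delta B_b=-\int_0^b\Big(s-\frac b2\Big)\langle\nabla^2f(X)\bar P,\delta x+s\,\delta p\rangle\,ds-\langle m,\delta p\rangle+O(\bar a^3\varepsilon). \tag{B.2}$$
In particular, $B_b$ and $\nabla_pB_b$ are $O(\bar a^3)$. By (7.1), $\mathcal E_b$ and $\nabla_p\mathcal E_b$ are $O(\bar a^2)$. Since $\bar a\log T\to0$, condition (7.2) holds.

**2. Local variation of the Hessian.** Let $\mathcal Z$ denote any vector of the form $A^\top u+O(\bar a)$ with $|u|\le C\Omega$ coordinatewise. It may differ between occurrences. Since $\Omega\le2|\xi|$,
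$$\langle\dot g+\mathcal Z,\mathcal Z\rangle=O(\Theta). \tag{B.3}$$
If $x'=x+sp+O(\bar a^2)$ with $|s|\le2\bar a$, and $p'=p+O(\bar a)$, then
$$\nabla^2f(x')p'=\dot g+\mathcal Z. \tag{B.4}$$
To see this, write $Ax'=r+s\xi+\bar a^2v$ with $\|v\|=O(1)$. Consider $|\phi_i''((Ax')_i)-\phi_i''(r_i)|\,|\xi_i|$. It is at most $\Omega_i$ if $\bar a|v_i|\le|\xi_i|$, and at most $\bar a|v_i|$ otherwise.

**3. The defect of the Verlet step.** Direct differentiation gives $\partial_aV_a\omega=(p_a,-g_a)+(\delta x,\delta p)$. By (B.4),
$$\delta x=\tfrac a2(g_a-g)=\tfrac{a^2}2(\dot g+\mathcal Z),$$
$$\delta p=\tfrac12(g_a-g)-\tfrac a2\nabla^2f(x_a)(p-ag)=a\mathcal Z.$$
For the flow from $V_a\omega$, (B.4) also gives $\nabla^2f(X)\bar P=\dot g+\mathcal Z$ and $m=\frac{b^3}{12}(\dot g+\mathcal Z)$.

Substitute these into (B.2). The term pairing $\dot g$ with $\delta x$ vanishes, because $\int_0^b(s-\frac b2)\,ds=0$. By (B.3), all other terms are $O(\bar a^4\Theta)$. Thus
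$$\partial_aB_b(V_a\omega)=\mathcal E_b^{\rm ex}(V_a\omega)+O(\bar a^4\Theta).$$

**4. Comparing the endpoints.** Starting from $V_a\omega$, the exact and Verlet positions after time $b$ differ by
$$-\int_0^b(b-s)(G(s)-G(0))\,ds=-\tfrac{b^3}6(\dot g+\mathcal Z).$$
For $x'$ between them, (B.4) gives
$$\nabla_{x'}\operatorname{Tr}(x_a,x')=\tfrac12\big[\nabla f(x')-g_a-\nabla^2f(x')(x'-x_a)\big]=b\mathcal Z.$$
So Tr changes by $O(\bar a^4\Theta)$, while the other term of (7.1) changes by $O(\bar a^5)$. Hence $\mathcal E_b-\mathcal E_b^{\rm ex}=O(\bar a^4\Theta)$ at $V_a\omega$.

Finally, the event $a=\bar a$ has probability $1/T\le\bar a^3$ and contributes $O(\bar a^5)$ to (B.1). ∎

### B.2 Proof of Lemma 7.3

Normalize $\mathcal H_{t_0}=1$, so that all energies in the window are $O(1)$. Products, maxima and inequalities of vectors are coordinatewise.

**1. Total crossing mass.** Put $\psi_i(r_i,\xi_i)=\int_{r_i-4\bar a\xi_i}^{r_i+4\bar a\xi_i}W_i$. Then $|\psi|\le8\bar a|\xi|$. Moreover, $\psi_i$ is $2$-Lipschitz in $r_i$ and $8\bar a$-Lipschitz in $\xi_i$.

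Monotonicity of $W_i$ gives $\psi(r+a\xi,\xi)-\psi(r,\xi)\ge a\Omega$ for $a\le\bar a$. Therefore
$$a_t\Omega_t\le\psi_{t+1}-\psi_t+2|r_{t+1}-r_t-a_t\xi_t|+8\bar a|\xi_{t+1}-\xi_t|.$$
The last two vectors have norm $O(\bar a^2)$. Summing over the window,
$$\Big\|\sum_ta_t\Omega_t\Big\|=O(\bar a). \tag{B.5}$$

**2. A maximal inequality.** Write $A\dot g_t=AA^\top u_t$, where $u_t=\phi''(r_t)\xi_t$. Put $\xi_t^+=(r_{t+1}-r_t)/a_t$. Since $|\phi''(r_{t+1})-\phi''(r_t)|\,|\xi_t^+|\le(W(r_{t+1})-W(r_t))\xi_t^+$, we have
$$|u_{t+1}-u_t|\le W(r_{t+1})\xi_{t+1}-W(r_t)\xi_t+2|\xi_{t+1}-\xi_t^+|+2|\xi_t^+-\xi_t|.$$
Hence $U=\sum_t|u_{t+1}-u_t|$ has norm $O(1)$.

We now use the dyadic argument of Rademacher and Menshov. The increments $\Delta u$ over the dyadic intervals of any one length satisfy
$$\sum\|AA^\top\Delta u\|^2\le\sum\|\Delta u\|^2\le\|U\|^2.$$
Each $u_t-u_{t_0}$ is a sum of at most one increment of each length, and there are $O(\log T)$ lengths. So $\|\max_t|A\dot g_t|\|=O(\log T)$. Also $\|\max_t|\xi_t|\|=O(1)$, because $\sum_t\|\xi_{t+1}-\xi_t\|=O(1)$.

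Cauchy–Schwarz and (B.5) now give $\sum_ta_t\Theta(\omega_t)=O(\bar a\log T)$. ∎
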